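# The Worst-Case Strength of Generalized Chvátal Inequalities for Integer Bilevel Linear Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the linear relaxation of a pure integer bilevel problem has an optimal vertex that is integral but bilevel infeasible, the vertex can be removed by an integer no-good cut. Tahernejad and Ralphs recently introduced weighted versions of this cut, called generalized Chvátal inequalities. We determine how much the weights can achieve in the worst case. Our benchmark is the largest improvement of the bound over the basis cone that is possible without removing a second integer point.

For a basis of determinant at most $D$, the no-good cut can miss this benchmark by a factor of $D$. In the first part of the paper, we show that the worst factor for all generalized Chvátal inequalities together is $(1+o(1))\sqrt{D/8}$. In fixed dimension $n\ge3$, it is $\Theta(D^{(n-2)/(2n-3)})$. In the second part, we give a polynomial-time rule that selects a single inequality within a factor $6\lceil\sqrt D\,\rceil$ of the benchmark.

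## 1 Introduction

In a branch-and-cut algorithm for integer bilevel linear optimization, the solution of the linear relaxation can be integral and still be infeasible, because the follower has a better response. DeNegre and Ralphs (2009) handled this case with the *integer no-good cut*, which requires the slacks of the binding constraints to sum to at least one. Tahernejad and Ralphs (2025, Section 4.1) observed that the slacks may be given any positive weights that keep the coefficients of the cut integral. They named the resulting cuts *generalized Chvátal inequalities*, showed on a planar example that the weights matter, and proposed an auxiliary integer program for choosing them. They expected the class to be weak, but did not quantify its strength.

Both classes use the bilevel structure only to establish that one vertex is infeasible. The most that such cuts could produce is the convex hull of the other integer points of the basis cone. We call the factor by which a class misses the resulting improvement in the bound its *gap*. For pure integer problems with $n$ variables, integer constraint data, and a basis of determinant at most $D$, we establish the following worst cases.

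| Inequalities added | Dimension | Worst-case gap |
|---|---|---|
| Integer no-good cut | any | $D$ |
| All generalized Chvátal inequalities | $n\le2$ | $1$ |
| All generalized Chvátal inequalities | fixed $n\ge3$ | $\Theta(D^{(n-2)/(2n-3)})$ |
| All generalized Chvátal inequalities | unrestricted | $(1+o(1))\sqrt{D/8}$ |
| One of them, found in polynomial time | unrestricted | at most $6\lceil\sqrt D\,\rceil$ |

The first two rows are elementary, and the last three are the contribution of this paper. The weights reduce the worst-case gap to the order of its square root and no further. Reaching that order does not require the auxiliary integer program.

The no-good cut has the form of the cut of Dantzig (1959), whose weakness at fractional vertices was shown by Gomory and Hoffman (1963). Our benchmark is the corner polyhedron of Gomory (1969) with right-hand side zero. It is also known as a Klein polyhedron, and its planar structure is classical (Karpenkov, 2013). Comparison of cuts by worst-case ratios follows Goemans (1995). Basu et al. (2011) and Averkov et al. (2018) made such comparisons for intersection cuts at fractional vertices, and Battista and Ralphs (2025) studied closures of bilevel intersection cuts. We know of no earlier bound on the gap studied here, other than the immediate bound $D$.

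Our upper bounds say that elements of a finite abelian group with no cheap zero sum are sent to small positive numbers by suitable characters. Related work includes that of Savchev and Chen (2007) on long zero-sum-free sequences and that of Nathanson and Sullivan (2008) on heights. The appearance of one-dimensional structure beyond the threshold $\sqrt D$ is familiar from the inverse theorems for iterated sumsets of Szemerédi and Vu (2006) and Tao and Vu (2008). Section 6 is in the spirit of those theorems, but does not use them.

The paper has two parts. In the first, Section 2 defines the gap, Section 3 constructs bad bases, and Sections 4 and 5 prove matching upper bounds. In the second, Section 6 gives the rule for choosing weights.

## 2 Removing an Integer Vertex

### 2.1 Formulation

Let $x$ and $y$ be the variables of the leader and the follower, with $n$ variables in total.

**Assumption 1.** All variables are integer, and so are all constraint data.

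Let $(\hat x,\hat y)$ be an integral but bilevel infeasible optimal vertex of the linear relaxation. Let $B\in\mathbb Z^{n\times n}$ be the matrix of the binding "$\ge$" constraints in an optimal basis. We work in the slack variables $s=B((x,y)-(\hat x,\hat y))$. The vertex becomes the origin, the basis cone becomes $\mathbb R^n_+$, and the integer points become the lattice
$$\Lambda=B\mathbb Z^n\subseteq\mathbb Z^n,\qquad \det\Lambda=|\det B|.$$
The leader's objective increases by $cs$, where $c\ge0$ is the vector of reduced costs.

A weight vector $u$ yields integer coefficients $uB$ exactly when it belongs to the dual lattice
$$\Lambda^*=\{u\mid us\in\mathbb Z\ \ \forall s\in\Lambda\}\supseteq\mathbb Z^n.$$
We call a vector *positive* if all its entries are positive.

**Definition 1.** A *generalized Chvátal inequality* for the basis $B$ is an inequality $us\ge1$ with $u\in\Lambda^*$ positive. The *integer no-good cut* is the case $u=(1,\dots,1)$. The *closure* $\mathcal C$ is the set of $s\ge0$ satisfying all these inequalities.

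Let $\langle t\rangle$ be the representative of $t$ modulo $1$ in $(0,1]$, applied to vectors entrywise. If $u\in\Lambda^*$, then $\langle u\rangle$ is a positive vector of $\Lambda^*$, and $\langle u\rangle\le u$ when $u$ is positive. Hence $\mathcal C$ is a polyhedron.

**Definition 2.** Let
$$z_I(c)=\min\{cs\mid s\in\Lambda,\ s\ge0,\ s\ne0\},\qquad z_{\mathcal C}(c)=\min\{cs\mid s\in\mathcal C\}.$$
The *gap* of $\Lambda$ is the supremum of $z_I(c)/z_{\mathcal C}(c)$ over positive $c$. We write $\operatorname{gap}(D)$ for the supremum of the gaps over all dimensions and all $\Lambda$ with $\det\Lambda\le D$. We write $\operatorname{gap}_n(D)$ for the supremum over $\Lambda\subseteq\mathbb Z^n$ with $\det\Lambda=D$.

The lattice contains $(\det\Lambda)e_i$ for each unit vector $e_i$. Thus $z_I(c)=0$ if some reduced cost is zero, and nothing is lost by taking $c$ positive.

**Discussion.** Every full-rank sublattice of $\mathbb Z^n$ with $n\ge2$, together with any positive rational $c$, arises from a bilevel problem. Choose a basis matrix $B$ whose last column is the shortest positive multiple of $e_1$ in $\Lambda$. Impose the constraints $s\ge0$, with distant variable bounds. Let the leader minimize $cs$, and let the follower control and maximize the last variable. Then $(\hat x,\hat y)$ is the unique, nondegenerate optimum of the relaxation, and $\hat y+1$ is a better response. We may therefore speak only of lattices.

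### 2.2 Basic Properties

**Proposition 1.** *For $\det\Lambda=D$, the no-good cut raises the bound by at least $z_I(c)/D$, and this is attained in every dimension. For $n\le2$, every lattice has gap $1$.*

*Proof.* The no-good cut raises the bound by $\min_ic_i$, and $z_I(c)\le D\min_ic_i$. Equality holds for $c=(1,2,\dots,n)$ and $\Lambda=\{s\in\mathbb Z^n\mid cs\equiv0 \bmod D\}$.

The second claim is clear for $n=1$. For $n=2$, let $K$ be the convex hull of the nonzero points of $\Lambda\cap\mathbb R^2_+$. Its unbounded edges lie on the axes. If $s,s'$ are consecutive lattice points on a bounded edge, then the triangle with vertices $0,s,s'$ contains no other lattice point, so $s,s'$ is a basis of $\Lambda$. The edge is therefore defined by $us\ge1$ for some $u\in\Lambda^*$. This $u$ is positive because $De_1,De_2\in K$. Hence $\mathcal C=K$. ∎

Further rounds of ordinary Chvátal cuts close the gap slowly, by an argument in the style of Chvátal et al. (1989).

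**Proposition 2.** *Let $\mathcal C_1=\mathcal C$, and let $\mathcal C_{k+1}$ be the Chvátal closure of $\mathcal C_k$ with respect to $\Lambda$. Then $\min\{cs\mid s\in\mathcal C_k\}\le k\,z_{\mathcal C}(c)$.*

*Proof.* Let $s\in\mathcal C$, and suppose inductively that $ks\in\mathcal C_k$. Let $u\in\Lambda^*$ have a finite minimum $\beta$ over $\mathcal C_k$. Since $\mathcal C_k$ contains all positive integer multiples of each $(\det\Lambda)e_i$, we have $u\ge0$. If $u$ has a zero entry, then $\beta=0$ and the cut is trivial. Otherwise $us\ge1$, so $(k+1)us\ge\beta+1\ge\lceil\beta\rceil$. Hence $(k+1)s\in\mathcal C_{k+1}$. ∎

## 3 Lower Bounds

### 3.1 Unrestricted Dimension

**Theorem 1.** *For every prime $t$, there is a lattice of determinant $2t^2$ with gap at least $(t-1)/2$. Consequently, $\operatorname{gap}(D)\ge(1-o(1))\sqrt{D/8}$.*

*Proof.* Index the coordinates by $0,\dots,t$, and let
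$$\Lambda=\Big\{s\in\mathbb Z^{t+1}\ \Big|\ \sum_{i=1}^ts_i\equiv0 \bmod 2t,\quad s_0+\sum_{i=1}^t i\,s_i\equiv0 \bmod t\Big\}.$$
Its determinant is $2t^2$. Set $c_0=1/t$ and $c_i=1/(2t)$ for $i\ge1$. A nonzero $s\ge0$ in $\Lambda$ either has $\sum_{i\ge1}s_i\ge2t$ or is a multiple of $te_0$. Hence $z_I(c)\ge1$.

Let $s^*_0=1$ and $s^*_i=2/(t-1)$ for $i\ge1$, and let $u\in\Lambda^*$ be positive. Since $te_0$ and $e_{i+1}-e_i-e_0$ belong to $\Lambda$ for $1\le i<t$, we have $tu_0\in\mathbb Z$ and $u_{i+1}\equiv u_i+u_0 \bmod 1$.

If $u_0$ is an integer, then $us^*\ge u_0\ge1$. Otherwise, because $t$ is prime, $u_1,\dots,u_t$ represent $t$ equally spaced points modulo $1$. Their sum then exceeds $(t-1)/2$, and again $us^*\ge1$. Thus $s^*\in\mathcal C$, and
$$z_{\mathcal C}(c)\le cs^*=\frac1t+\frac1{t-1}\le\frac2{t-1}.$$
For the last claim, take the largest prime $t\le\sqrt{D/2}$ and use the prime number theorem. ∎

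### 3.2 Fixed Dimension

**Theorem 2.** *For all $n\ge3$ and $D\ge1$,*
$$\operatorname{gap}_n(D)\ge\frac{\lfloor D^{1/(2n-3)}\rfloor^{\,n-2}}{4n-3}.$$

*Proof.* Let $m=\lfloor D^{1/(2n-3)}\rfloor$ and $t=m^{n-2}$, so that $mt^2\le D$. Define
$$b=(-1,\ t,\ t+1,\ t+m,\ \dots,\ t+m^{n-3}),\qquad \Lambda=\{s\in\mathbb Z^n\mid bs\equiv0 \bmod D\}.$$
Set $c_1=1/t$ and $c_i=2t/D$ for $i\ge2$. Let $s\ge0$ be a nonzero point of $\Lambda$. If $bs>0$, then $bs\ge D$, so $\sum_{i\ge2}s_i\ge D/(2t)$. If $bs\le0$, then $s_1\ge t$. Hence $z_I(c)\ge1$.

Let $s^*=(1,m+1,\dots,m+1)$, and suppose that $us^*<1$ for a positive $u\in\Lambda^*$. The vectors
$$e_1-e_2+e_3,\qquad (m-1)e_2-me_i+e_{i+1}\ \ (3\le i<n),\qquad (m+1)e_2-me_n$$
are orthogonal to $b$, so they lie in $\Lambda$. Their entries are bounded in absolute value by those of $s^*$. Their products with $u$ are therefore integers of absolute value less than one, and so are zero. This gives
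$$u_2=m(u_n-u_2)=m^{n-2}(u_3-u_2)=-tu_1<0,$$
a contradiction. Thus $s^*\in\mathcal C$, and $cs^*\le1/t+4(n-1)mt/D\le(4n-3)/t$. ∎

**Example.** For $n=3$ and $D=m^3$, the construction is the cone
$$w_1\ge0,\qquad w_2\ge0,\qquad mw_1+(m+1)w_2\ge m^3w_3$$
in integer variables $w$. Its gap is at least $m/9$. By Proposition 2, at least $m/9$ rounds are needed to reach the benchmark.

## 4 Theory of Short Weight Vectors

### 4.1 Assumptions and Tools

Scale $c$ so that $z_I(c)=1$, and put $N_i=1/c_i$. We use the pair of dual norms
$$|s|=\sum_i\frac{|s_i|}{N_i},\qquad \|u\|=\max_iN_i|u_i|,$$
and call $|s|$ the *cost* of $s$. From now on, we need only the following property.

**Assumption 2.** Every nonzero $s\ge0$ in $\Lambda$ has cost at least $1$.

If $\bar u$ is a convex combination of positive vectors of $\Lambda^*$, then $cs\ge\bar us/\|\bar u\|\ge1/\|\bar u\|$ on $\mathcal C$. To bound the gap, it thus suffices to find such a $\bar u$ of small norm.

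We use three standard facts.

- **Minkowski's theorems** (Cassels, 1959). Consider a lattice of determinant $\delta$ in $\mathbb R^n$ and a closed, origin-symmetric box of volume $V$. The product of the successive minima with respect to the box is at most $2^n\delta/V$. In particular, the box contains a nonzero lattice point if $V\ge2^n\delta$.
- **Transference.** For a lattice of rank at most $d$ and any norm on its span, the covering radius times the dual norm of a shortest nonzero dual vector is at most $d^2$. This follows from the Euclidean bound $d/2$ of Banaszczyk (1993) and John's theorem.
- **Rounding.** Rounding the coefficients in a real combination of lattice vectors $v^1,\dots,v^r$ changes coordinate $i$ by at most $\frac12\sum_k|v^k_i|$.

The first lemma lets us discard coordinates for which $N_i$ is small. For an index set $J$, let $\Lambda_J\subseteq\mathbb Z^J$ consist of the points of $\Lambda$ supported on $J$.

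**Lemma 1.** *The lattice $\Lambda_J$ satisfies Assumption 2, and $\det\Lambda_J\le\det\Lambda$. Every $w\in\Lambda_J^*$ extends to some $u\in\Lambda^*$ with $u_i\in(0,1]$ for $i\notin J$.*

*Proof.* Assumption 2 is inherited, and $\mathbb Z^J/\Lambda_J$ embeds in $\mathbb Z^n/\Lambda$. A basis of $\Lambda_J$ extends to a basis of $\Lambda$, so $w$ extends to a vector of $\Lambda^*$. Its coordinates outside $J$ can be changed by integers. ∎

### 4.2 Pairs of Weight Vectors

For $\chi,v\in\Lambda^*$, write $\Delta_{ij}=(\det\Lambda)(\chi_iv_j-\chi_jv_i)$.

**Lemma 2.** *The numbers $(\det\Lambda)\chi_i$ and $\Delta_{ij}$ are integers, and $\Delta_{jk}e_i+\Delta_{ki}e_j+\Delta_{ij}e_k\in\Lambda$ for distinct $i,j,k$. Furthermore, if $\chi_i>0\ge\chi_j$, then*
$$N_iN_j\le(\det\Lambda)\,(N_i\chi_i+N_j|\chi_j|).\tag{1}$$

*Proof.* Every square minor of a matrix with rows in $\Lambda^*$ is a multiple of $1/\det\Lambda$, as one sees by completing the rows with unit vectors. This gives the integrality claims.

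The product of any $w\in\Lambda^*$ with the stated vector is $\det\Lambda$ times a $3\times3$ minor. It is therefore an integer, so the vector lies in $\Lambda$. Using $2\times2$ minors in the same way, $(\det\Lambda)(\chi_ie_j-\chi_je_i)\in\Lambda$. If $\chi_i>0\ge\chi_j$, this vector is nonnegative and nonzero, and Assumption 2 gives (1). ∎

**Lemma 3.** *Suppose that $N_i\ge\alpha$ for all $i$, and let $\chi,v\in\Lambda^*$ be linearly independent.*

*(a) If $|\Delta_{ij}|<\alpha/3$ for all $i,j$, then some real combination of $\chi$ and $v$ is positive.*

*(b) Let $\Omega=\max_{i\ne j}2(\det\Lambda)\|\chi\|\|v\|/(N_iN_j)$. If $\Omega<\alpha/3$, then $\Lambda^*$ contains a positive vector of norm at most $(12+2\|\chi\|)\Omega$.*

*Proof.* The points $\pi_i=(\chi_i,v_i)$ span $\mathbb R^2$.

(a) If the claim fails, Gordan's theorem gives a nonzero $s\ge0$ with $\sum_is_i\pi_i=0$. Take one of minimal support. This support lies in a triple $\{i,j,k\}$ whose points span $\mathbb R^2$. The dependencies on that triple form a line, spanned by the lattice vector of Lemma 2. That vector or its negative is thus nonnegative, and its cost is less than $1$. This contradicts Assumption 2.

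(b) Since $|\Delta_{ij}|\le\Omega$, part (a) shows that the $\pi_i$ lie in an open half-plane. Let $\pi_p$ and $\pi_q$ generate the extreme rays of their cone, so that $|\Delta_{pq}|\ge1$. The planar lattice
$$\{(N_pf_p,N_qf_q)\mid f\in\mathbb Z\chi+\mathbb Zv\}$$
has determinant $N_pN_q|\Delta_{pq}|/\det\Lambda$. Let $\nu_1\le\nu_2$ be its successive minima in the maximum norm, and note that $\nu_1\le\|\chi\|$.

If a shortest vector or its negative is positive, select it. Otherwise, (1) gives $N_pN_q\le2\nu_1\det\Lambda$, so $\nu_2\le2|\Delta_{pq}|$ by Minkowski's theorem. Rounding $(2\nu_2,2\nu_2)$ then gives a lattice point in $[\nu_2,3\nu_2]^2$. In both cases we obtain $f\in\mathbb Z\chi+\mathbb Zv$ such that $N_pf_p$ and $N_qf_q$ are positive and at most $(6+\|\chi\|)|\Delta_{pq}|$.

Each $\pi_i$ is a nonzero point of the cone, so Cramer's rule gives
$$f_i=\frac{|\Delta_{iq}|f_p+|\Delta_{pi}|f_q}{|\Delta_{pq}|}>0.$$
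Both $N_i|\Delta_{iq}|/N_p$ and $N_i|\Delta_{pi}|/N_q$ are at most $\Omega$, and the bound on $\|f\|$ follows. ∎

### 4.3 A Dichotomy

In each example of Section 3, there is a short dual vector that is positive on some coordinates and zero or slightly negative on the rest. We now show that this is the only obstruction.

**Proposition 3.** *Suppose that $\det\Lambda\le D$ and that $N_i\ge\alpha>1$ for all $i$. Let $d\ge1$ satisfy $d\ge\min\{n,\log_2D\}$, and put $\kappa=200d^9$.*

*(a) The lattice $\Lambda^*$ contains a nonzero vector of norm at most $2d^4$.*

*(b) Let $T$ satisfy $\kappa\le T\le\alpha$ and $\kappa TD\le\alpha^3$. Then either $\Lambda^*$ contains a positive vector of norm at most $\alpha$, or it contains a primitive vector $\chi$ with*
$$-\kappa/T\le N_i\chi_i\le1+\kappa/T\quad\text{for all }i\tag{2}$$
*for which both $J_+=\{i\mid\chi_i>0\}$ and $J_-=\{j\mid\chi_j\le0\}$ are nonempty.*

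*Proof.* (a) We first reduce the dimension by choosing a maximal dissociated set, a standard device (Tao and Vu, 2006). Order the indices so that $N_1\ge\dots\ge N_n$, and scan them in this order. Add $i$ to a set $S$ unless $\Lambda$ contains a vector
$$r^i=e_i-\sum_{j\in S,\ j<i}\varepsilon_{ij}e_j,\qquad \varepsilon_{ij}\in\{-1,0,1\}.$$
We have $1\in S$ because $N_1>1$. The subset sums of $\{e_j\mid j\in S\}$ are distinct modulo $\Lambda$, so $|S|\le d$.

The lattice $\Lambda$ is generated by $\Lambda_S$ and the vectors $r^i$ with $i\notin S$. Hence each $w\in\Lambda_S^*$ has a unique extension $\hat w\in\Lambda^*$ orthogonal to all $r^i$. By the ordering, $\|\hat w\|\le d\|w\|$.

In $\mathbb R^S$, every point at distance less than $1/(2d)$ from $(N_i/(2d))_{i\in S}$ is positive and has cost less than $1$. So the covering radius of $\Lambda_S$ is at least $1/(2d)$. By transference, a shortest nonzero $w^1\in\Lambda_S^*$ has norm at most $2d^3$. Its extension $\chi$ satisfies $\|\chi\|\le2d^4$. It maps $\Lambda_S$ onto $\mathbb Z$ and is therefore primitive.

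(b) Suppose that some $w\in\Lambda_S^*$ independent of $w^1$ has norm at most $T$. For the pair $\chi,\hat w$, we have
$$\Omega\le4d^5TD/\alpha^2\le\alpha/(50d^4).$$
Lemma 3(b) then gives a positive vector of norm at most $\alpha$.

Suppose now that there is no such $w$. Every $w\in\Lambda_S^*$ independent of $w^1$ has distance at least
$$\max\{T,\|w^1\|\}-\tfrac12\|w^1\|\ge T/2$$
from the line $\mathbb Rw^1$. The dual of $\Lambda_S\cap\chi^\perp$ is $\Lambda_S^*/\mathbb Zw^1$ with the quotient norm. Hence the covering radius of $\Lambda_S\cap\chi^\perp$ is at most $2d^2/T$.

Each $r^i$ is orthogonal to $\chi$ and has cost at most $(d+1)/\alpha$. Put $\eta=4d^2/T$. Rounding the coefficients of at most two of the $r^i$ gives the following property, for any indices $j$ and $k$.

> (R) If a real vector $s$ is supported on $S\cup\{j,k\}$ and $\chi s\in\mathbb Z$, then some point of $\Lambda$ supported on that set is within distance $\eta$ of $s$.

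Write $\xi_i=N_i\chi_i$ and $\sigma_i=s_i/N_i$. Choose the sign of $\chi$ and an index $k$ so that $\xi_k=\|\chi\|$.

For the lower bound in (2), let $\xi_j<0$ and $\tau=|\xi_j|/(8d\xi_k)$. Set $\sigma_j=1/4$, set $\sigma_i=\tau$ on $S\setminus\{j,k\}$, and determine $\sigma_k$ by $\chi s=0$. Then $\sigma_k\xi_k$ lies between $|\xi_j|/8$ and $3|\xi_j|/8$. All these $\sigma_i$ are thus at least $\tau$, and their sum is at most $3/4$. If $\eta<\tau$, then (R) contradicts Assumption 2. Therefore
$$|\xi_j|\le8d\eta\xi_k\le64d^7/T.$$

For the upper bound, set $\sigma_i=2\eta$ on $S\setminus\{k\}$, and determine $\sigma_k$ by $\chi s=1$. Then $|\sigma_k-1/\xi_k|\le2d\eta$. Since $T\ge\kappa$, we have $1/\xi_k\ge4d\eta$, so $\sigma_k\ge2\eta$. The lattice point given by (R) is nonnegative and nonzero, so $1\le1/\xi_k+5d\eta$. Therefore $\xi_k\le1+40d^7/T$.

This proves (2), and $k\in J_+$. If $J_-$ is empty, then $\chi$ is itself a positive vector of norm at most $\alpha$. ∎

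## 5 Upper Bounds

### 5.1 Unrestricted Dimension

**Theorem 3.** *As $D\to\infty$, we have $\operatorname{gap}(D)=(1+o(1))\sqrt{D/8}$.*

*Proof.* Theorem 1 gives the lower bound. In the proof of the upper bound, $D$ is large, and every $o(1)$ term is bounded in terms of $D$ alone.

Let $\alpha=\sqrt D/\ln D$. By Lemma 1, coordinates with $N_i<\alpha$ can be filled in afterwards with $N_iu_i<\alpha$. We therefore assume that $N_i\ge\alpha$ for all $i$. Apply Proposition 3 with $d=\log_2D$ and $T=D^{2/5}$. Its first outcome proves the claim, so let $\chi$ be as in the second.

Let $N_+$ and $N_-$ be the largest values of $N_i$ on $J_+$ and on $J_-$. By (1) and (2),
$$N_+N_-\le(1+o(1))D.\tag{3}$$
Hence every $N_i$ equals $D^{1/2+o(1)}$. Inequality (1) also gives $N_i\chi_i\ge\alpha^2/D-\kappa/T$ on $J_+$. Consequently,
$$\chi_i=D^{-1/2+o(1)}\ \ (i\in J_+),\qquad |\chi_j|\le D^{-9/10+o(1)}\ \ (j\in J_-).\tag{4}$$
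The vector $\langle\chi\rangle$ is small on $J_+$. We will mix it with a random vector that is small on $J_-$.

*Step 1: a vector that is small and positive on $J_-$.* Fix $h\in J_+$, let $m=\lceil D^{1/6}\rceil$, and define
$$\Lambda'=(\Lambda\cap\chi^\perp)+\mathbb Z\,me_h.$$
Since $\chi$ is primitive, $\Lambda=(\Lambda\cap\chi^\perp)+\mathbb Zs^0$ for some $s^0$ with $\chi s^0=1$. Thus
$$\det\Lambda'=m\chi_h\det\Lambda\le D^{2/3+o(1)}.$$

The values of $\chi$ on $\Lambda'$ are multiples of $m\chi_h=D^{-1/3+o(1)}$. A vector of cost less than $1$ supported on $J_-$ has $|\chi s|\le\kappa/T=D^{-2/5+o(1)}$. If it lies in $\Lambda'$, it therefore has $\chi s=0$ and lies in $\Lambda$. So $\Lambda'_{J_-}$ satisfies Assumption 2.

By Proposition 3(a), the dual of $\Lambda'_{J_-}$ contains a vector $w$ of norm at most $D^{o(1)}$ with some positive entry. All its entries are positive, since otherwise (1) would give $\alpha^2\le D^{2/3+o(1)}$. By Lemmas 1 and 2, each entry is at least $1/\det\Lambda'$.

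Extend $w$ to the dual of $\Lambda'$. Choose $\theta\in[0,1)$ so that $\psi=w+\theta\chi$ has $\psi s^0\in\mathbb Z$. Then $\psi\in\Lambda^*$, and by (4),
$$D^{-2/3-o(1)}\le\psi_j\le D^{-1/2+o(1)}\qquad(j\in J_-).\tag{5}$$

*Step 2: averaging on $J_+$.* Let $q$ be a random integer in $[D^{3/10},D^{2/5}]$, with probabilities proportional to $1/q$. Independently, let $a$ be uniform on $[0,A]$, where $A=1/(\ln D\cdot\max_i\chi_i)=D^{1/2+o(1)}$. Define the positive vector
$$u'=\langle q\psi+\lceil a\rceil\chi\rangle\in\Lambda^*.$$

For $j\in J_-$, (5) places $q\psi_j$ between $D^{-11/30-o(1)}$ and $D^{-1/10+o(1)}$, while $\lceil a\rceil|\chi_j|\le D^{-12/30+o(1)}$. Hence $u'_j\le D^{-1/10+o(1)}$.

For $i\in J_+$, let $\tau=A\chi_i$, so that $D^{-o(1)}\le\tau\le1/\ln D$. Put
$$F(z)=\frac1\tau\int_0^\tau\langle z+t\rangle\,dt.$$
Since $\langle z+t\rangle\le\langle z\rangle+t$ for $t\ge0$, we have $\mathbb Eu'_i\le\mathbb EF(q\psi_i)+\chi_i$.

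For $0<t<1/2$, the sum $\langle z+t\rangle+\langle -z+t\rangle$ equals $2t$ or $1+2t$. Therefore
$$F(z)+F(-z)\le1+\tau.\tag{6}$$
The function $F$ is continuous, and for $\ell\ge1$ its $\ell$th Fourier coefficient is $O(\min\{1/\ell,\,1/(\tau\ell^2)\})$. Therefore
$$F(z)-F(-z)=\sum_{\ell\ge1}b_\ell\sin(2\pi\ell z),\qquad \sum_\ell|b_\ell|=O(\ln(1/\tau))=o(\ln D).$$

The partial sums of $\sum_q\sin(qz)/q$ are bounded by an absolute constant (Zygmund, 1959). Thus $\mathbb E\sin(2\pi\ell q\psi_i)=O(1/\ln D)$ for every $\ell$, and $\mathbb E[F(q\psi_i)-F(-q\psi_i)]=o(1)$. With (6), this gives $\mathbb Eu'_i\le\frac12+o(1)$.

*Step 3: mixing.* Let $\mu=N_+/(N_++2N_-)$ and $\bar u=\mu\langle\chi\rangle+(1-\mu)\mathbb Eu'$. Then
$$N_j\bar u_j\le\mu N_-+o(\sqrt D)\ \ (j\in J_-),\qquad N_i\bar u_i\le2+\big(\tfrac12+o(1)\big)(1-\mu)N_+\ \ (i\in J_+).$$
Finally,
$$\mu N_-=\tfrac12(1-\mu)N_+=\frac{N_+N_-}{N_++2N_-}\le\sqrt{\frac{N_+N_-}8},$$
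and (3) completes the proof. ∎

### 5.2 Fixed Dimension

**Theorem 4.** *For each fixed $n\ge3$, we have $\operatorname{gap}_n(D)=\Theta(D^{(n-2)/(2n-3)})$. For each $c$, the upper bound is achieved by a single inequality.*

*Proof.* Theorem 2 gives the lower bound. Let $\alpha=KD^{(n-2)/(2n-3)}$, where $K$ is sufficiently large in terms of $n$. We find a positive vector of $\Lambda^*$ of norm at most $4\alpha$.

By Lemma 1, we may discard the coordinates with $N_i<\alpha$. Let $n$ and $D$ now denote the dimension and determinant of what remains.

If $n\le2$, Proposition 1 and linear programming duality give a convex combination of at most two positive dual vectors with norm at most $1$. One of these vectors has norm at most $2$. For $n\ge3$, the exponent is increasing in $n$, so we still have
$$\alpha\ge KD^{(n-2)/(2n-3)}.\tag{7}$$

*Case $n=3$.* Let $\lambda_1\le\lambda_2\le\lambda_3$ be the successive minima of $\Lambda^*$, with the first two attained by independent vectors $\chi$ and $v$. Proposition 3(a) gives $\lambda_1\le162$.

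If $\lambda_3\le\alpha$, rounding $(2\alpha/N_i)_i$ gives the required vector. If $\chi$ or $-\chi$ is positive, we are also done. Otherwise, after a change of sign, every index occurs in a pair to which (1) applies. Hence $\max_iN_i\le2\lambda_1D/\alpha$.

Minkowski's theorem gives $D\lambda_1\lambda_2\le N_1N_2N_3/\lambda_3$. Therefore
$$\Omega\le\frac{2\max_iN_i}{\lambda_3}\le\frac{4\lambda_1D}{\alpha^2}\le\frac{648\,\alpha}{K^3},$$
and Lemma 3(b) gives the required vector.

*Case $n\ge4$.* Put $\delta=\alpha^2/D$, $d=n$, and $T=4\kappa\max\{1,1/\delta\}$. By (7), $\alpha\ge KD^{2/5}$, so $T$ meets the conditions of Proposition 3(b) for large $K$. We need only treat its second outcome, in which $\|\chi\|\le5/4$ and $N_j|\chi_j|\le\min\{1,\delta\}/4$ on $J_-$.

For $i\in J_+$ and $j\in J_-$, these bounds and (1) give
$$N_i,N_j\le\frac{2\alpha}\delta,\qquad \chi_i\ge\frac{N_j}{2D}\ge\frac{\alpha}{2D}>|\chi_j|,\qquad D\chi_i|\chi_j|<1.\tag{8}$$

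Let $h\in J_+$ maximize $\chi_h$, and fix $p\in J_-$. Projecting $\Lambda^*$ along the primitive vector $\chi$ onto the hyperplane $\{w\mid w_h=0\}$ gives a lattice of determinant $1/(D\chi_h)$. By (7), $\alpha\delta^{n-2}\ge K^{2n-3}\ge20^{n-1}$. Minkowski's theorem therefore yields $v\in\Lambda^*$ and a real $\theta$ such that $w=v-\theta\chi$ is nonzero and
$$w_h=0,\qquad |w_p|\le\frac\alpha{20D\chi_h},\qquad |w_i|\le\frac\delta{20}\quad(i\ne h,p).$$

By (8), $\|w\|\le\alpha/10$. Since $|\chi_i|\le\chi_h\le2/\alpha$ for all $i$, every product $D|\chi_iw_j|$ is at most $\alpha/10$. Thus $|\Delta_{ij}|\le\alpha/5$ for the pair $\chi,v$, and Lemma 3(a) applies.

No multiple of $\chi$ is positive. After replacing $v,\theta,w$ by their negatives if necessary, the set of real $a$ for which $w+a\chi$ is positive is a nonempty open interval $(a_0,a_1)$. By (8),
$$a_0=\max_{i\in J_+}(-w_i/\chi_i)\in[0,\alpha/10].$$

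If $a_1$ is finite, then $a_1=w_j/|\chi_j|$ for some $j$ with $\chi_j<0$. With $i$ attaining $a_0$, we obtain
$$a_1-a_0=\frac{|\Delta_{ij}|}{D\chi_i|\chi_j|}>1,$$
by (8) and because $|\Delta_{ij}|$ is a positive integer.

Whether or not $a_1$ is finite, choose $a\in(a_0,a_0+1]$ with $a-\theta\in\mathbb Z$. Then $w+a\chi=v+(a-\theta)\chi$ is a positive vector of $\Lambda^*$. Its norm is at most $\alpha/10+2(\alpha/10+1)\le\alpha$. ∎

## 6 Choosing the Weights in Polynomial Time

The preceding proofs use shortest vectors of lattices in growing dimension. The order $\sqrt D$ can be attained with computations on pairs of coordinates. Note that a single inequality $us\ge1$ raises the bound over the cone by $\min_ic_i/u_i$.

**Theorem 5.** *Given a nonsingular integer matrix $B$ with $|\det B|=D$ and a positive rational $c$, one can find, in time polynomial in their encoding length, a positive $u\in\Lambda^*$ such that*
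$$\min_i\frac{c_i}{u_i}\ge\frac{z_I(c)}{6\lceil\sqrt D\,\rceil}.$$

*Proof.* For the analysis, normalize as in Section 4.1, and let $L=\lceil\sqrt D\,\rceil$ and $J=\{i\mid N_i>6L\}$. If $J$ is empty, the no-good cut suffices. Otherwise, by Lemma 1, it is enough to find a positive vector of $\Lambda_J^*$ of norm at most $6/5$.

We therefore assume that $J=\{1,\dots,n\}$ and $\det\Lambda\le D$. Call $\sum_is_i$ the *length* of a vector $s\ge0$. By Assumption 2, every nonzero $s\ge0$ in $\Lambda$ has length greater than $6L$.

*Step 1: the direction of the weight vector.* For each pair $i\ne j$, choose a nonzero vector of $\Lambda_{\{i,j\}}$ that is shortest in the maximum norm. Its entries are at most $L$ in absolute value, by Minkowski's theorem. Neither it nor its negative can be nonnegative, so it has the form $\pm(ae_i-be_j)$ with $1\le a,b\le L$.

The three vectors belonging to any triple of indices are linearly dependent. Otherwise, rounding $(L+\frac12)(1,1,1)$ would give a lattice point with entries in $[1,2L]$, and hence of length at most $6L$. It follows that the ratios $a/b$ are consistent on every triple. So there is a positive vector $\rho$, unique up to scaling, that is orthogonal to all the chosen vectors. Scale and renumber so that $\rho_1=1=\max_i\rho_i$.

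*Step 2: an index bound.* Identify $\mathbb Z^j$ with the integer vectors supported on the first $j$ coordinates, and let
$$\Gamma_j=\mathbb Z^j/\{s\in\Lambda\cap\mathbb Z^j\mid\rho s=0\}.$$
This group has rank one, and $\rho$ defines a homomorphism on it with finite kernel. The natural map $\Gamma_j\to\mathbb Z^n/\Lambda$ is injective on that kernel.

Let $m_j$ be the index of $\mathbb Ze_1$ in $\Gamma_j$. For $i\le j$, the index of $\mathbb Ze_i$ is then $m_j\rho_i\le m_j$. In a finite group, every element is a sum of fewer generators than the order of the group. This gives the following property.

> (F) If $m_j\le L$, $i\le j$, and $\gamma\in\Gamma_j$ has $\rho(\gamma)\ge L$, then $\gamma$ is represented by $t+ke_i$, where $t\ge0$ has length less than $L$ and $0<k\le\rho(\gamma)/\rho_i$.

We show by induction that $m_j\le L$, starting from $m_1=1$. Consider the pairs $(\gamma,b)\in\Gamma_j\times\mathbb Z$ with $0\le\rho(\gamma)<L$ and $0\le b\le L/m_j$. There are
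$$m_jL\,(\lfloor L/m_j\rfloor+1)>L^2\ge D$$
of them, so two give the same value of $\gamma+be_{j+1}$ modulo $\Lambda$. Their difference $(\gamma,b)$ satisfies
$$\gamma+be_{j+1}\equiv0 \bmod\Lambda,\qquad |\rho(\gamma)|<L,\qquad |b|\le L/m_j.$$
The point $(\rho(\gamma),b)\in\mathbb R^2$ is nonzero, by the injectivity noted above.

The vector chosen for the pair $\{1,j+1\}$ gives a second relation modulo $\Lambda$, whose point is $(-a',b')$ with $1\le a',b'\le L$. Suppose that the two points were linearly independent. Rounding $(2L,L)$ would give an integer combination of the relations whose point lies in $[L,3L]\times[0,2L]$. By (F) with $i=1$, the lattice would contain a nonzero $s\ge0$ of length less than $6L$, which is impossible.

The points are thus parallel. This means that $b\ne0$ and $\rho(\gamma)+b\rho_{j+1}=0$, so $\gamma+be_{j+1}=0$ in $\Gamma_{j+1}$. Hence $m_{j+1}\le|b|m_j\le L$.

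*Step 3: the weight vector.* Let $\lambda>0$ generate the group $\{\rho s\mid s\in\Lambda\}\subset\mathbb Q$, and put $u=\rho/\lambda\in\Lambda^*$. If $\lambda<L$, some multiple of $\lambda$ lies in $[L,2L)$, and (F) gives a nonzero $s\ge0$ in $\Lambda$ of length less than $3L$. So $\lambda\ge L$.

For any $i$, apply (F) to a lattice point with $\rho s=\lambda$. Assumption 2 gives
$$1\le|t|+\frac k{N_i}\le\frac16+\frac1{N_iu_i},$$
so $\|u\|\le6/5$.

*Step 4: the algorithm.* The value $z_I(c)$ is unknown, but $J$ is an initial segment of the indices sorted by increasing $c_i$. Try all $n+1$ segments, using the no-good cut for the empty one. For each other segment, compute the pair vectors, and discard the segment unless they determine a positive $\rho$ as in Step 1. Then compute $u$ and extend it as in Lemma 1. Return the candidate with the largest value of $\min_ic_i/u_i$.

These steps require only linear algebra, Hermite normal forms, and integer programming in fixed dimension. All can be carried out in polynomial time (Schrijver, 1986). ∎

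**Discussion.** By Theorem 1, no rule for choosing the weights can improve this worst-case guarantee by more than a constant factor, whatever its running time and however many inequalities it adds. This includes solving the auxiliary integer program of Tahernejad and Ralphs (2025) exactly.

## 7 Conclusions

For pure integer problems, we have determined the worst-case strength of generalized Chvátal inequalities on a basis cone in terms of the determinant of the basis. The answer is asymptotically exact when the dimension is unrestricted, and exact up to a constant factor in each fixed dimension. The class describes the Klein polyhedron in the plane, but its gap is unbounded from dimension three on. Using $k$ rounds in all, with ordinary Chvátal cuts after the first, reduces the gap by a factor of at most $k$.

The lower bounds do not apply to cuts that exploit an improving solution or an improving direction of the follower. We also leave open the worst-case gap when the generalized Chvátal inequalities are followed by rounds of split cuts.
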